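\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathsf{b}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Learning Quantum Operators Online via Causal Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning of quantum operators from an arbitrary sequence of $T$ unknown states, fixed in advance and supplied one copy at a time. In each round the learner announces a hypothesis and then receives the sample intact. Its quantum memory and computation are unrestricted. For classical data, exponential weights has regret $O(\sqrt{T\log|\cC|})$ against a class $\cC$. That algorithm evaluates every hypothesis on every sample, which is impossible for incompatible measurements.

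We prove that the classical rate still holds, up to a factor $O(\log^{3/2}T)$, in every finite dimension. The result includes an entropy bound for infinite classes and a small-loss bound. For $k$-qubit operators on $d$ qubits, it determines the minimax regret as $\min\{T,\sqrt{T(4^k+\log\binom dk)}\}$ up to the same factor, for all $k\le d$. The main tool is a quantum version of sequential posterior sampling that measures each sample at most once. We also consider learners that must predict the label from the sample itself. For them the entropy bound persists against measurements with a fixed level of readout noise. Without such noise, we give sources on which learning $3$-qubit operators has regret $\Omega(T^{2/3})$ with no quantum memory and $O(T^{1/3}\log T)$ with it.
\end{abstract}

\section{Introduction}

A basic question about quantum data is whether no-cloning and measurement incompatibility make them harder to learn from than classical data. \citet{HS23} posed it for measurements acting on $k$ out of $d$ qubits, in the quantum PAC (QPAC) model of \citet{HPS21}. Their algorithm uses a number of samples logarithmic in $d$, as for classical juntas. They asked whether the comparison extends to large $k$ and to shallow circuits.

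The QPAC model assumes independent and identically distributed (i.i.d.) samples. Classical learning does not need this assumption. On every sequence of $T$ samples, exponential weights loses at most $O(\sqrt{T\log|\cC|})$ more than the best hypothesis in $\cC$ \citep{LW94,CL06}. The same guarantee is desirable for quantum data, since the devices that produce them drift and may never prepare the same state twice.

The difficulty is that an online learner must consult its data in every round. Comparing many incompatible hypotheses can require collective measurements on many samples, and these measurements consume the samples. A natural approach is to cut the sequence into blocks of length $m$, estimate all losses on each block, and run exponential weights on the estimates. An error of $1/\sqrt m$ per round costs $T/\sqrt m$, and waiting for the end of each block costs $\sqrt{Tm}$. The resulting bound is of order $T^{3/4}$.

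The power of $\log|\cC|$ matters as much as the power of $T$. For a parametrized family, $\log|\cC|$ plays the role of the number of parameters, which is $4^k$ for $k$-qubit operators. Any additional power of it gives a loss exponential in $k$.

\paragraph{Contributions}
We obtain the classical powers of both quantities. Suppose the sequence is fixed in advance, and the learner announces a hypothesis before receiving each sample intact. Theorem~\ref{thm:main} gives expected regret $O(\log^{3/2}T\sqrt{T\log|\cC|})$ for every finite class of bounded loss observables, with no dependence on the dimension. It also gives a metric-entropy bound for infinite classes, and total loss $O(\log^3T\,\log(T|\cC|))$ when some hypothesis is perfect. For $k$-qubit operators this is optimal up to the factor $\log^{3/2}T$ for all $k$ and $d$ (Corollary~\ref{cor:classes} and Proposition~\ref{prop:lower}). The learners use unrestricted quantum memory and come from a minimax argument, so we make no claim of computational efficiency.

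These bounds follow from a procedure that we call \emph{causal posterior sampling} (Theorem~\ref{thm:sampler}). Given a prior on sequences, it produces a guess of the whole sequence before each round. Every function of the guess is correlated with the next sample almost as the same function of the true sequence is. The cumulative error is controlled by the entropy of that function, however complicated the sequence may be.

We then consider learners that must output a label by measuring the sample. The entropy bound persists when the competing measurements have a fixed level of readout noise (Corollary~\ref{cor:noise}). Without noise, quantum memory changes the exponent of the regret already for $k=3$, on a family of i.i.d.\ sources with about $T^{1/3}$ qubits (Theorem~\ref{thm:memory}). For batch learning with fixed $k$, by contrast, single-qubit measurements give the optimal dependence on $d$ and on the accuracy.

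\subsection{Related Works}

The algorithm of \citet{HS23} is based on classical shadows \citep{HKP20}. The single-qubit shadow estimate of a weight-$k$ Pauli operator can have magnitude $3^k$. The concentration step in that paper omits this factor, and we do not use that step. \citet{HS24} bound the QPAC sample complexity of general classes through the shadow norm. Batch selection with polylogarithmically many samples goes back to threshold search \citep{BO21}, which \citet{FQR24} extended to non-identical samples.

The closest earlier work is Appendix A of \citet{COPW26}. It selects the best of $M$ observables from a number of identical copies logarithmic in $M$, by a minimax and information-theoretic argument. \citet{JHL26} and \citet{GPSTW26} combine minimax with pretty good measurements to obtain dimension-free shadow tomography. Our use of these tools follows theirs, and Lemma~\ref{lem:pgm} is a direct consequence of the recovery theorems of \citet{FR15} and \citet{JRSWW18}. Those algorithms produce one answer from identical copies. The new ingredient here is the recursion of Section~\ref{sec:sampler}, which supports $T$ successive decisions on an arbitrary sequence.

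In online learning of quantum states and measurements \citep{ACHKN18,BGGSZ24}, the loss is revealed classically. In quantum bandits \citep{LHT22}, the learner sees only the outcome of the chosen observable, and the worst-case regret is polynomial in the number of actions or the dimension. Advantages of quantum memory in batch problems are studied by \citet{CCHL21} and \citet{DM26}.

We also borrow three classical ideas. The first is the information-theoretic analysis of Thompson sampling \citep{RV16}, with its minimax use for individual sequences \citep{BDKP15}. The second is chaining for regret bounds \citep{CL99}. The third is the binary tree used for private continual counting \citep{DNPR10}.

\section{Model Formulation}

\noindent\textbf{Notations:} Hilbert spaces are finite-dimensional, $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the operator norm. Entropy $H$, mutual information $I$, and relative entropy $D$ are in nats. The fidelity is $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$, and the Bures distance is $\bu=\sqrt{2(1-F)}$. It is standard that $\bu$ is a metric, that channels do not increase it, that $\bu^2$ is jointly convex, and that
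\begin{equation}\label{eq:bures}
\|\omega-\omega'\|_1\le 2\bu(\omega,\omega'),\qquad
\bu^2(\omega,\omega')\le-2\ln F(\omega,\omega')\le D(\omega\|\omega').
\end{equation}
Throughout, $T\ge2$ is known to the learner and $\ell=\lceil\log_2T\rceil$.

\subsection{Quantum Learning Model}

The data are a sequence $\theta=(\sigma_{\theta,1},\dots,\sigma_{\theta,T})$ of states. It is unknown and does not depend on the learner's actions. The samples are registers $B_1,\dots,B_T$ in the product state $\bigotimes_t\sigma_{\theta,t}$.

A \emph{hypothesis} is a sequence $A=(A_1,\dots,A_T)$ of loss observables with $0\le A_t\le I$. Its total loss is $L_A(\theta)=\sum_t\tr(A_t\sigma_{\theta,t})$. For a class $\cC$, let $N(u)$ be the smallest size of a subset of $\cC$ that approximates every member within $u$ in the metric $\max_t\|A_t-A'_t\|$.

\begin{definition}[Announcement protocol]
In round $t$ the learner announces some $A^{(t)}\in\cC$ and is charged $\tr(A^{(t)}_t\sigma_{\theta,t})$. This number is not revealed. The learner then receives $B_t$, and may apply any quantum operation to everything it holds. Its \emph{regret} on $\theta$ is its expected total charge minus $\inf_{A\in\cC}L_A(\theta)$.
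\end{definition}

In classification, a sample is a labeled state $\rho_t\otimes\proj{y_t}$ with $y_t$ in a finite set. A measurement $\{M_y\}$ corresponds to the constant hypothesis $A_t=\sum_y(I-M_y)\otimes\proj y$, whose loss is its error probability. The class of \emph{$k$-qubit operators} consists of the two-outcome measurements on $d$ qubits that act on at most $k$ of them, where $1\le k\le d$. For two outcomes we use labels $\pm1$ and describe a measurement by the observable $G=M_+-M_-$.

\begin{definition}[Prediction protocol]
In round $t$ the learner receives one copy of $\rho_t$, operates on it and on its memory, and outputs a label. Then $y_t$ is revealed. The regret is the expected number of mistakes minus $\inf_{A\in\cC}L_A(\theta)$. A learner is \emph{memoryless} if it carries only classical information from one round to the next. It may still measure what remains of $\rho_t$ after seeing $y_t$.
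\end{definition}

\section{Main Results}

The following theorem is proved in Section~\ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
Consider the announcement protocol, and let $K=16\ell^3$.
\begin{enumerate}
\item[(a)] For every class $\cC$ there is a learner whose regret on every sequence is at most
\begin{equation}\label{eq:entropy}
3+9\sqrt{KT}\sum_{i=1}^{\ell}2^{-i}\sqrt{\ln N(2^{-i})}.
\end{equation}
For a finite class this is at most $3+9\sqrt{KT\ln|\cC|}$.
\item[(b)] Let $\cC$ be finite, with weights $p_A>0$ summing to one, and put $\Gamma_A=K\ln\big(KT(T+1)/p_A\big)$. There is a learner whose expected total charge on every sequence $\theta$ is at most
\[
3+\min_{A\in\cC}\Big(\sqrt{L_A(\theta)+1}+\sqrt{\Gamma_A}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:classes}
In the announcement protocol, $k$-qubit operators can be learned with regret
\[
O\Big(\log^{3/2}T\,\sqrt{T\big(4^k+\log\tbinom dk\big)}\Big).
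\]
Circuits of $g$ arbitrarily placed two-qubit gates on $d$ qubits, followed by a fixed measurement, can be learned with regret $O(\log^{3/2}T\sqrt{Tg\log(gd)})$.
\end{corollary}
\begin{proof}
A subset of the unit ball of an $m$-dimensional real normed space contains a $u$-net of size at most $(1+2/u)^m$. For the first class this gives $N(u)\le\binom dk(1+2/u)^{4^k}$. For the second, approximating each gate within $u/(2g)$ gives $N(u)\le d^{2g}(1+4g/u)^{32g}$. Now apply \eqref{eq:entropy}.
\end{proof}

The first bound is optimal up to its power of $\log T$. This follows from a standard packing argument, given in the Appendix.

\begin{proposition}\label{prop:lower}
In the announcement protocol, every learner has worst-case regret $\Omega\big(\min\{T,\sqrt{T(4^k+\log\binom dk)}\}\big)$ against $k$-qubit operators. This holds even if it may announce arbitrary measurements.
\end{proposition}

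To prove Theorem~\ref{thm:main}, we first let $\theta$ be random, with a known prior $\pi$ of finite support. A \emph{target} is a finite-valued random variable $J$ drawn from a kernel $\kappa(\cdot|\theta)$. The best hypothesis in hindsight is an example. For any random variable $U$ jointly distributed with $\theta$, write
\[
\omega_{UB_t}=\sum_{u,\theta}\PP(U=u,\theta)\,\proj u\otimes\sigma_{\theta,t}.
\]
Our aim is to produce, before round $t$, a variable $J_t$ for which $\omega_{J_tB_t}$ is close to $\omega_{JB_t}$.

\subsection{Recovering a Target from a Subsample}

For $S\subseteq[T]$, let $\tau_\theta=\pi(\theta)\bigotimes_{t\in S}\sigma_{\theta,t}$ and $\tau=\sum_\theta\tau_\theta$. Let $\beta(s)=\frac\pi2(\cosh(\pi s)+1)^{-1}$, an even probability density on $\mathbb R$ (in this formula only, $\pi$ is the usual constant). Define
\begin{equation}\label{eq:pgm}
\Lambda_z=\int\beta(s)\,\tau^{-(1+is)/2}\,\tau_z\,\tau^{-(1-is)/2}\,ds,
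\end{equation}
where $z$ ranges over the support of the prior and powers are taken on the support of $\tau$. These operators sum to the projector onto that support. We complete them to a measurement on $B_S$ by adding the complementary projector to one of them. This is a rotated pretty good measurement. Denote its outcome by $Z$, and the law of $Z$ given $\theta$ by $W_{\pi,S}(\cdot|\theta)$.

\begin{fact}[{\citealp[Theorem 2.1 and Remark 2.2]{JRSWW18}}]\label{fact:recovery}
For a state $\omega_{JQB}$, define
\[
\mathcal R(X)=\int\beta(s)\,\omega_{JQ}^{(1-is)/2}\big(I_J\otimes\omega_Q^{-(1-is)/2}X\omega_Q^{-(1+is)/2}\big)\omega_{JQ}^{(1+is)/2}\,ds .
\]
Then $-2\ln F\big(\omega_{JQB},(\mathcal R\otimes\mathrm{id}_B)(\omega_{QB})\big)\le I(J;B|Q)$.
\end{fact}
This is the cited theorem for the channel $\tr_J$ and the reference operator $\omega_{JQ}\otimes I_B$.

\begin{lemma}\label{lem:pgm}
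For any kernel $\kappa$, draw $J\sim\kappa(\cdot|\theta)$ and $J'\sim\kappa(\cdot|Z)$ with fresh randomness. Then
\begin{enumerate}
\item[(i)] $\bu^2(\omega_{JB_t},\omega_{J'B_t})\le I(J;B_t|B_S)$ for every $t\notin S$;
\item[(ii)] $I(J';\theta)+I(J;\theta|Z)=I(J;\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $Q=B_S$, so that $\omega_{JQ}=\sum_j\proj j\otimes\sum_z\kappa(j|z)\tau_z$ and $\omega_Q=\tau$. Applying $\mathcal R$ and then discarding $Q$ is the measurement with effects $\sum_z\kappa(j|z)\Lambda_z$. Its outcome is $J'$. So (i) follows from Fact~\ref{fact:recovery}, \eqref{eq:bures}, and the monotonicity of $\bu$.

The joint law of $(\theta,Z)$ is
\[
\tr(\tau_\theta\Lambda_z)=\int\beta(s)\tr\big(\tau_\theta\,\tau^{-(1+is)/2}\,\tau_z\,\tau^{-(1-is)/2}\big)ds .
\]
By cyclicity of the trace, exchanging $\theta$ and $z$ replaces $s$ by $-s$. Since $\beta$ is even, the law is symmetric. Hence $(J',\theta)$ has the law of $(J,Z)$, and $I(J';\theta)=I(J;Z)$. Also, $J$ and $Z$ are independent given $\theta$, so $I(J;Z)+I(J;\theta|Z)=I(J;\theta)$. This proves (ii).
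\end{proof}

Part (ii) is what allows a recursion. It divides the information $I(J;\theta)$, without loss, between a new target $J'$ and the old target conditioned on $Z$.

The error in part (i) is small on average when the sampling rate is itself random. The argument is that of the area theorem for erasure channels \citep{AKB04}.

\begin{lemma}\label{lem:subsample}
Let $V\subseteq[T]$ and $0<q_0\le1$. Draw $q$ uniformly from $[0,q_0]$, and put each $t\in V$ in $S$ independently with probability $q$. Then every target satisfies
\[
\EE_{q,S}\sum_{t\in V\setminus S}I(J;B_t|B_S)\le I(J;\theta)/q_0 .
\]
\end{lemma}
\begin{proof}
Let $\phi(q)=\EE_SI(J;B_S)$, a polynomial in $q$. Differentiating and using the chain rule,
\[
\phi'(q)=\sum_{t\in V}\EE_S\,I(J;B_t|B_{S\setminus\{t\}})\ge0 .
\]
For fixed $q$, the expected sum in the statement equals $(1-q)\phi'(q)\le\phi'(q)$. Its average over $q$ is therefore at most $\phi(q_0)/q_0$. By data processing, $\phi(q_0)\le I(J;\theta)$.
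\end{proof}

\subsection{Causal Posterior Sampling}\label{sec:sampler}

\begin{theorem}\label{thm:sampler}
Let $\pi$ be a prior of finite support and let $0<\alpha<1$. There is a procedure, with a classical random seed $\xi$ independent of $\theta$, that has the following properties.
\begin{enumerate}
\item[(i)] The seed determines a set $R\subseteq[T]$ containing each round independently with probability $\alpha$. The procedure touches only the samples in $R$.
\item[(ii)] Before round $t$ it outputs a sequence $\Theta_t$ in the support of $\pi$.
\item[(iii)] For every kernel $\kappa$, if $J\sim\kappa(\cdot|\theta)$ and $J_t\sim\kappa(\cdot|\Theta_t)$, then
\[
\EE_\xi\sum_{t\notin R}\bu^2(\omega_{JB_t},\omega_{J_tB_t})\le\frac{4\ell^3}{\alpha}\,I(J;\theta),
\]
where $\omega_{J_tB_t}$ is computed conditionally on $\xi$.
\end{enumerate}
\end{theorem}

The procedure does not depend on $\kappa$. We will use this to handle many targets at once.

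Append dummy rounds so that the horizon is $2^\ell$. The seed defines disjoint sets $S_\ell,\dots,S_1$ as follows. For $r=\ell,\dots,1$ in turn, draw $q_r$ uniformly from $[0,\alpha/\ell]$, and put each round not yet chosen in $S_r$ independently with probability $q_r$. Given the rates, each round is chosen independently with probability $1-\prod_r(1-q_r)\le\alpha$. We form $R$ from $\bigcup_rS_r$ by adding each remaining round independently, with the probability that brings the total to exactly $\alpha$.

\begin{algo}[Causal posterior sampling]\label{alg:sample}
The routine $\textsc{Sample}(E,\pi,r)$ takes an interval $E$ of $2^r$ rounds and a prior $\pi$. If $r=0$, it outputs a draw from $\pi$. Otherwise let $E_1,E_2$ be the two halves of $E$, and let $S=S_r\cap E_1$.
\begin{enumerate}
\item During $E_1$, run $\textsc{Sample}(E_1,\pi,r-1)$ and store the samples in $S$. When the inner routine outputs $\widetilde\Theta_t$, output $\Theta_t\sim W_{\pi,S}(\cdot|\widetilde\Theta_t)$.
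\item At the end of $E_1$, apply the measurement \eqref{eq:pgm} to $B_S$ and obtain $Z$.
\item During $E_2$, run $\textsc{Sample}(E_2,\pi(\cdot|Z),r-1)$ and pass on its outputs. Here $\pi(\cdot|Z)$ is the posterior given $Z$ alone.
\end{enumerate}
The procedure of Theorem~\ref{thm:sampler} is $\textsc{Sample}([2^\ell],\pi,\ell)$.
\end{algo}

The outcome $Z$ arrives too late to help in the first half. Step 1 therefore draws the outcome that the measurement would give if $\widetilde\Theta_t$ were the true sequence. This is a classical computation, since $S$ and $\widetilde\Theta_t$ are known. The sets $S_r$ are disjoint, so no sample is measured twice.

\subsection{Proof of Theorem \ref{thm:sampler}}

Properties (i) and (ii) hold by construction. For (iii), let $c_r=1+r\sqrt{\ell/\alpha}$. We prove the following claim by induction on $r$.

Let $E$ have length $2^r$, let $V\subseteq E$, and draw $S_r,\dots,S_1$ from $V$ by the rule above. For quantities $x_t$ that depend on these sets, put
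\[
\|x\|_V^2=\EE\sum_{t\in V\setminus(S_1\cup\dots\cup S_r)}x_t^2 .
\]
Then, for every prior $\pi$ and kernel $\kappa$, the outputs of $\textsc{Sample}(E,\pi,r)$ satisfy
\begin{equation}\label{eq:induction}
\|x\|_V\le c_r\sqrt{I(J;\theta)},\qquad\text{where }x_t=\bu(\omega_{JB_t},\omega_{J_tB_t}).
\end{equation}

For $r=0$ we have $\omega_{J_tB_t}=\omega_J\otimes\omega_{B_t}$. By \eqref{eq:bures}, $x_t^2\le I(J;B_t)\le I(J;\theta)$.

Let $r\ge1$, and let $J'$ be as in Lemma~\ref{lem:pgm} for $S=S_r\cap E_1$. For $t\in E_1$, define
\[
u_t=\bu(\omega_{JB_t},\omega_{J'B_t}),\qquad v_t=\bu(\omega_{J'B_t},\omega_{J_tB_t}).
\]
For $t\in E_2$, define $u_t=0$ and $v_t=x_t$. Then $x_t\le u_t+v_t$ for all $t$. Lemma~\ref{lem:pgm}(i) and Lemma~\ref{lem:subsample}, applied to $V\cap E_1$, give
\begin{equation}\label{eq:u}
\|u\|_V^2\le\EE\sum_{t\in(V\cap E_1)\setminus S}I(J;B_t|B_S)\le\frac\ell\alpha\,I(J;\theta).
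\end{equation}
To bound $v$, condition on $S_r$. Within each half $E_i$, the remaining sets are drawn from $(V\cap E_i)\setminus S_r$ by the same rule, so the induction hypothesis applies there.

\emph{First half.} The variable $J'$ is a target for the prior $\pi$, with kernel
\[
\kappa'(j|\theta)=\sum_z\kappa(j|z)W_{\pi,S}(z|\theta).
\]
By Step 1, $J_t\sim\kappa'(\cdot|\widetilde\Theta_t)$. The induction hypothesis for $\kappa'$ bounds the contribution of $E_1$ to $\|v\|_V^2$ by $c_{r-1}^2I(J';\theta)$.

\emph{Second half.} Given $Z=z$, the sequence has law $\pi(\cdot|z)$ and $J$ still has kernel $\kappa$. Given also $\theta$, the samples in $E_2$ are in their original product state. Apply the induction hypothesis for each $z$, and average using the joint convexity of $\bu^2$. The contribution of $E_2$ is at most $c_{r-1}^2I(J;\theta|Z)$.

By Lemma~\ref{lem:pgm}(ii), the two contributions add up to at most $c_{r-1}^2I(J;\theta)$ for every value of $S_r$. Together with \eqref{eq:u} and Minkowski's inequality, this proves \eqref{eq:induction}. Finally, take $V=E=[2^\ell]$. Since $R\supseteq\bigcup_rS_r$ and $c_\ell^2\le4\ell^3/\alpha$, property (iii) follows. \hfill$\square$

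\subsection{Algorithm and Proof of the Main Theorem}\label{sec:proofmain}

Theorem~\ref{thm:sampler} gives no guarantee on the rounds in $R$. We therefore run two samplers with $\alpha=1/2$ and complementary sets. Draw a uniform subset $R$ of $[T]$. Draw the first seed conditionally on its set being $R$, and the second conditionally on its set being $[T]\setminus R$. Each seed has the correct marginal law, and the two samplers touch disjoint samples. In round $t$, take $\Theta_t$ from the sampler whose set does not contain $t$. Then, for every function $f$ of the sequence,
\begin{equation}\label{eq:all}
\EE_\xi\sum_{t=1}^T\bu^2\big(\omega_{f(\theta)B_t},\omega_{f(\Theta_t)B_t}\big)\le K\,H(f(\theta)),
\end{equation}
where $\xi$ now denotes both seeds.

The next lemma, proved in the Appendix, removes the prior.

\begin{lemma}\label{lem:minimax}
In either protocol, let $\Phi$ be a continuous function of the sequence. Suppose that for every prior of finite support, some learner has expected total loss at most $\EE\,\Phi(\theta)$. Then a single learner has expected total loss at most $\Phi(\theta)+1$ on every $\theta$.
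\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix a prior, and choose $A(\theta)\in\cC$ with loss within $1$ of the infimum. For $0\le i\le\ell$, let $A^i(\theta)$ be a point nearest to $A(\theta)$ in a smallest $2^{-i}$-net of $\cC$. Since $N(1)=1$, the hypothesis $A^0$ does not depend on $\theta$. In round $t$ the learner announces $A^\ell(\Theta_t)$.

Let $\Delta^i=A^i-A^{i-1}$. Then $\|\Delta^i_t(\theta)\|\le3\cdot2^{-i}$ and $H(\Delta^i(\theta))\le2\ln N(2^{-i})$. By \eqref{eq:bures}, the Cauchy--Schwarz inequality, and \eqref{eq:all} with $f=\Delta^i$,
\[
\EE\sum_t\tr\big[(\Delta^i_t(\Theta_t)-\Delta^i_t(\theta))\sigma_{\theta,t}\big]
\le6\cdot2^{-i}\sqrt{2KT\ln N(2^{-i})}.
\]
Summed over $i=1,\dots,\ell$, the left side is the learner's expected charge minus $\EE L_{A^\ell(\theta)}(\theta)$. Moreover,
\[
L_{A^\ell(\theta)}(\theta)\le\inf_AL_A(\theta)+1+2^{-\ell}T\le\inf_AL_A(\theta)+2.
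\]
The infimum is continuous in $\theta$, and $6\sqrt2<9$. Lemma~\ref{lem:minimax} now gives \eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\Phi(\theta)$ be the minimum in the statement, attained at $A(\theta)$. Fix a prior, and let the learner announce $A(\Theta_t)$. Define
\[
J(\theta)=\big(A(\theta),\lceil L_{A(\theta)}(\theta)\rceil\big)\in\cC\times\{0,\dots,T\}.
\]
For each value $j=(A,m)$, put
\[
\pi_j=\PP(J(\theta)=j),\qquad w_j=\frac{p_A}{KT(T+1)},\qquad
a_j=\EE\sum_t\mathbf 1\{J(\Theta_t)=j\}\tr(A_t\sigma_{\theta,t}).
\]
The learner's expected charge is $\sum_ja_j$, and $\sum_jw_j=1/(KT)$.

Apply \eqref{eq:all} to the bit $f=\mathbf 1\{J=j\}$. Its entropy is at most $\pi_j\ln(e/\pi_j)\le\pi_j\ln(1/w_j)+w_j$. By monotonicity of $\bu$, the square roots of the probabilities of the effect $\proj1\otimes A_t$ in two states differ by at most their Bures distance. Minkowski's inequality over $(\xi,t)$ then gives
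\[
\sqrt{a_j}\le\sqrt{\pi_jm}+\sqrt{KH(f(\theta))}\le\sqrt{\pi_j}\big(\sqrt m+\sqrt{\Gamma_A}\big)+\sqrt{Kw_j}.
\]
Let $x^2=\sum_ja_j$ and $y^2=\EE\,\Phi(\theta)$, with $x,y\ge0$. Minkowski's inequality over $j$ gives $x\le y+1/\sqrt T$. Also $x\le\sqrt T$. So either $x\le y$, or $x^2-y^2\le2x(x-y)\le2$. Apply Lemma~\ref{lem:minimax} to $\Phi+2$.
\end{proof}

\section{Prediction from the Sample}

In the prediction protocol, the learner cannot in general both classify a sample and keep it intact. We first consider competitors with readout noise. The \emph{$\alpha$-noisy version} of a measurement replaces its outcome, with probability $\alpha$, by a uniformly random label.

\begin{corollary}\label{cor:noise}
Let $\cC$ be a class of measurements with a common finite label set, and let $0<\alpha<1$. In the prediction protocol, some learner has regret at most \eqref{eq:entropy}, with $K=4\ell^3/\alpha$, against the $\alpha$-noisy versions of the members of $\cC$.
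\end{corollary}
\begin{proof}
Fix a prior and run one sampler with parameter $\alpha$. For $t\in R$, output a uniform label and give the intact sample, with its label, to the sampler. For $t\notin R$, apply the measurement $A^\ell(\Theta_t)$ from the proof of Theorem~\ref{thm:main}(a). Compare this with the rule that guesses on $R$ and applies $A^\ell(\theta)$ elsewhere. Since $R$ is independent of $\theta$, that rule has the same expected loss as the $\alpha$-noisy version of $A^\ell(\theta)$. The two differ only outside $R$, where Theorem~\ref{thm:sampler}(iii) replaces \eqref{eq:all}. The rest of the proof is unchanged.
\end{proof}

Against noiseless competitors, a memoryless learner cannot reach regret of order $\sqrt T$ when $d$ is large.

\begin{theorem}\label{thm:memory}
Consider the prediction protocol with $k$-qubit operators, where $3\le k\le d$, $T\ge8$, and $d>T^{1/3}$. There is a finite family of i.i.d.\ sources, each with one state per label, for which the following hold.
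\begin{enumerate}
\item[(a)] Every memoryless learner has expected regret $\Omega(T^{2/3})$ on some source in the family.
\item[(b)] A learner with quantum memory has expected regret $O(T^{1/3}\log T)$ on every source in the family.
\end{enumerate}
For fixed $k$, part (a) is tight up to a logarithmic factor: a memoryless learner has regret $O_k(T^{2/3}\log^{1/3}(dT))$ on every sequence.
\end{theorem}

The sources hide a coherence on an unknown pair of qubits, in the spirit of the hidden matching problem \citep{BJK04}. An accurate prediction of the label destroys this coherence.

\begin{proof}
Let $n=\lfloor T^{1/3}\rfloor\ge2$. We use qubits $0,1,\dots,n$ and leave the others in $|0\rangle$. Let $|e_a\rangle$ be the basis state of qubits $1,\dots,n$ in which only qubit $a$ equals $1$. All states are supported on $\mathcal V=\mathbb C^2\otimes\mathrm{span}\{|e_a\rangle\}$, which has dimension $2n$. Operators and traces below are restricted to $\mathcal V$.

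Write $X_0,Z_0$ for the Pauli operators on qubit $0$. For $h=(a,b,s)$ with $a<b$ and $s=\pm1$, let
\[
Y_h=s\,X_0\otimes\big(|e_a\rangle\langle e_b|+|e_b\rangle\langle e_a|\big),
\]
and let $Y_0=0$. Source $h$, where $h=0$ is allowed, has a uniform label $y$ and the state
\[
\rho^h_y=\frac1{2n}\Big(I+\frac y2(Z_0+Y_h)\Big).
\]
Since $Z_0$ and $Y_h$ anticommute, $\|Z_0+Y_h\|\le\sqrt2$, and so $\rho_y^h\ge I/(8n)$. An observable $G$ has error probability
\begin{equation}\label{eq:err}
\tfrac12-\tr\big[G(Z_0+Y_h)\big]/(8n).
\end{equation}
The best choice is $G_h=\sign(Z_0+Y_h)$, which is the restriction of an operator on at most three qubits. Its error is $1/4$ for $h=0$, and $1/4-(\sqrt2-1)/(2n)$ otherwise.

\emph{Part (a).} Suppose a memoryless learner has expected regret at most $\varrho$ on every source. Given the history and the label $y$, its operations in round $t$ form a measurement that refines the prediction measurement $\{M_+,M_-\}$. The latter does not depend on $y$. We may refine further, so that all effects have the form $\proj v$. Let $\Pi_\pm=(I\pm Z_0)/2$, $v_\pm=\Pi_\pm v$, and
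\[
\eta_t=\tr(M_+\Pi_-+M_-\Pi_+).
\]
By \eqref{eq:err}, the excess error on source $0$ is $\eta_t/(4n)$. Hence $\EE_0\sum_t\eta_t\le4n\varrho$.

In coordinates, $\langle v|Y_h|v\rangle=2s\,\mathrm{Re}(\bar v_{+a}v_{-b}+\bar v_{+b}v_{-a})$. There are at least $n^2/4$ pairs $a<b$, so the average over $h\ne0$ satisfies
\[
\operatorname*{avg}_h\,\langle v|Y_h|v\rangle^2\le32\,\|v_+\|^2\|v_-\|^2/n^2 .
\]
Also $\|v_+\|^2\|v_-\|^2/\|v\|^2\le\min\{\|v_+\|^2,\|v_-\|^2\}$, and these minima sum to at most $\eta_t$. Relative entropy is at most the $\chi^2$ divergence. So the relative entropy between the observations of round $t$ under sources $0$ and $h$ is, on average over $h$, at most
\[
\operatorname*{avg}_h\,\EE_y\sum_v\frac{\big(\langle v|Y_h|v\rangle/(4n)\big)^2}{\|v\|^2/(8n)}\le\frac{16\eta_t}{n^3}.
\]
By the chain rule, the laws $P_h$ of the full transcript satisfy $\operatorname{avg}_hD(P_0\|P_h)\le64\varrho/n^2$.

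Assume $\varrho\le n^2/3200$. By Pinsker's inequality, the average total variation distance between $P_0$ and $P_h$ is at most $0.1$. Let $G^{(t)}=M_+-M_-$ be the observable used in round $t$, and put
\[
\gamma_h=\frac1{4T}\sum_t\tr(G^{(t)}Y_h).
\]
This is a function of the transcript, and $|\gamma_h|\le1$ because $\|Y_h\|_1=4$. Averaging over $s$ gives $\operatorname{avg}_h\EE_0\gamma_h=0$, so $\operatorname{avg}_h\EE_h\gamma_h\le0.2$. By \eqref{eq:err}, the learner makes at least $T/4-T\,\EE_h\gamma_h/(2n)$ expected mistakes on source $h$. Its average regret is therefore at least $T(\sqrt2-1.2)/(2n)\ge T/(10n)$. In all cases,
\[
\varrho\ge\min\{n^2/3200,\;T/(10n)\}=\Omega(T^{2/3}).
\]

\emph{Part (b).} For $h\ne0$, measure $yY_h$ on a labeled sample. Under source $h$, the outcomes $(+1,-1)$ have probabilities $(1.5,0.5)/n$. Under any other source they have probabilities $(1,1)/n$ or $(0.5,1.5)/n$. Hence labeled samples from distinct sources have fidelity at most $1-0.06/n$.

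For states $\tau_i$ with prior $p$, the pretty good measurement errs with probability at most $\sum_{i\ne j}\sqrt{p_ip_j}\,F(\tau_i,\tau_j)$ \citep{BK02}. There are at most $n^2$ sources. With the uniform prior, $O(n\log T)$ stored samples therefore identify each source with error at most $1/T$. The learner guesses while it stores these samples, and afterwards uses the observable $G_h$ of the identified source.

It remains to compare $G_h$ with the best measurement in hindsight. If $\bar y$ is the mean label, then $\sign\big(\bar yI+(Z_0+Y_h)/2\big)$ is optimal in hindsight. This equals $G_h$ whenever $|\bar y|<1/2$, which fails with probability at most $2e^{-T/8}$. So the expected regret is $O(n\log T)$.

\emph{Tightness.} Take a $1/T$-net of the class. Its size $M$ satisfies $\ln M=O_k(\log(dT))$. Measuring every qubit in a random Pauli basis gives unbiased estimates of all $M$ losses, each of magnitude at most $3^k$ \citep{HKP20}. We may regard these estimates as drawn in advance for all rounds. For losses in $[0,1]$ observed independently with probability $\alpha$, label-efficient exponential weights has expected regret $O(\sqrt{T\ln M/\alpha})$ \citep{CLS05}. Run it on the rescaled estimates. In observed rounds, measure the shadow and guess the label. In the other rounds, apply the selected measurement. The regret is $O_k(1+\alpha T+\sqrt{T\ln M/\alpha})$, and $\alpha=\min\{1,(\ln M/T)^{1/3}\}$ gives the claim.
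\end{proof}

\section*{Discussion and Future Directions}

When samples are received intact and can be stored, an arbitrary fixed sequence of quantum states can be learned at the classical rate, up to a factor $\log^{3/2}T$. For $k$-qubit operators the rate is governed by the number of parameters, for every $k$. We do not know whether the logarithmic factor is necessary, or whether the learners can be made efficient.

The sequence has to be fixed in advance for our proof. Exponential weights also tolerates an adversary who sees the learner's distribution over hypotheses before choosing each sample. In the quantum setting, that guarantee would imply shadow tomography. To see this, take observables $O_1,\dots,O_M$ of norm at most one. Let a sample consist of a copy of $\rho$ and a classical string $x\in\{\pm1\}^M$, and let hypothesis $(j,\pm)$ have loss $\frac12\mp\frac14(O_j-x_j)$. If the learner's weights are $p_{j,\pm}$, choosing $x_j$ to be the sign of $p_{j,+}-p_{j,-}$ makes its loss at least $1/2$. Expected regret $\varrho$ then forces the time average $\bar x$ to satisfy
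\[
\EE\max_j|\bar x_j-\tr(O_j\rho)|\le4\varrho/T .
\]
Extending Theorem~\ref{thm:main} to such adversaries would thus give dimension-free shadow tomography with nearly $\epsilon^{-2}\log M$ copies. The bound of \citet{JHL26} and \citet{GPSTW26} is $O(\epsilon^{-2}\log^2M)$.

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(2018)]{ACHKN18}
S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. In \emph{NeurIPS}, 2018.

\bibitem[Ashikhmin et~al.(2004)]{AKB04}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 50(11), 2004.

\bibitem[B\u{a}descu and O'Donnell(2021)]{BO21}
C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. In \emph{STOC}, 2021.

\bibitem[Bansal et~al.(2024)]{BGGSZ24}
A.~Bansal, I.~George, S.~Ghosh, J.~Sikora, and A.~Zheng. Online learning of a panoply of quantum objects. arXiv:2406.04245, 2024.

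\bibitem[Barnum and Knill(2002)]{BK02}
H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.}, 43(5), 2002.

\bibitem[Bar-Yossef et~al.(2004)]{BJK04}
Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis. Exponential separation of quantum and classical one-way communication complexity. In \emph{STOC}, 2004.

\bibitem[Bubeck et~al.(2015)]{BDKP15}
S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CL99}
N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Ann. Statist.}, 27(6), 1999.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2005)]{CLS05}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 51(6), 2005.

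\bibitem[Chen et~al.(2021)]{CCHL21}
S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.

\bibitem[Chen et~al.(2026)]{COPW26}
S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[Das and Magner(2026)]{DM26}
A.~P. Das and A.~Magner. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328, 2026.

\bibitem[Dwork et~al.(2010)]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Fanizza et~al.(2024)]{FQR24}
M.~Fanizza, Y.~Quek, and M.~Rosati. Learning quantum processes without input control. \emph{PRX Quantum}, 5, 2024.

\bibitem[Fawzi and Renner(2015)]{FR15}
O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.}, 340, 2015.

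\bibitem[Grewal et~al.(2026)]{GPSTW26}
S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem[Haah et~al.(2016)]{HHJWY16}
J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu. Sample-optimal tomography of quantum states. In \emph{STOC}, 2016.

\bibitem[Heidari et~al.(2021)]{HPS21}
M.~Heidari, A.~Padakandla, and W.~Szpankowski. A theoretical framework for learning from quantum data. In \emph{ISIT}, 2021.

\bibitem[Heidari and Szpankowski(2023)]{HS23}
M.~Heidari and W.~Szpankowski. Learning $k$-qubit quantum operators via Pauli decomposition. In \emph{AISTATS}, 2023. arXiv:2102.05209.

\bibitem[Heidari and Szpankowski(2024)]{HS24}
M.~Heidari and W.~Szpankowski. New bounds on quantum sample complexity of measurement classes. arXiv:2408.12683, 2024.

\bibitem[Huang et~al.(2020)]{HKP20}
H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

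\bibitem[Jeronimo et~al.(2026)]{JHL26}
F.~G. Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem[Junge et~al.(2018)]{JRSWW18}
M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e}, 19, 2018. arXiv:1509.07127.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108(2), 1994.

\bibitem[Lumbreras et~al.(2022)]{LHT22}
J.~Lumbreras, E.~Haapasalo, and M.~Tomamichel. Multi-armed quantum bandits: exploration versus exploitation when learning properties of quantum states. \emph{Quantum}, 6:749, 2022.

\bibitem[Meckes and Meckes(2013)]{MM13}
E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, 2013.

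\bibitem[Russo and Van~Roy(2016)]{RV16}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 17, 2016.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:minimax}}

The set of sequences is compact. The expected total loss of any learner is $T$-Lipschitz in the metric $\sum_t\|\sigma_{\theta,t}-\sigma_{\theta',t}\|_1$, and $\Phi$ is uniformly continuous. Call the expected loss minus $\Phi$ the learner's \emph{excess}. There is then a finite set $\mathcal N$ of sequences such that, for every learner, the excess at any sequence is within $1/2$ of the excess at a nearest point of $\mathcal N$.

The vectors of excesses on $\mathcal N$ form a convex subset of $\mathbb R^{\mathcal N}$, because a random choice between learners is a learner. Suppose this set does not meet the open orthant $\{x:x_\theta<1/2\text{ for all }\theta\}$. A separating hyperplane has a nonnegative normal vector. After normalization, this vector is a prior on $\mathcal N$ under which every learner has average excess at least $1/2$. That contradicts the assumption. So some learner has excess below $1/2$ on $\mathcal N$, and at most $1$ everywhere. \hfill$\square$

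\subsection{Proof of Proposition \ref{prop:lower}}

Write $\langle G,G'\rangle=2^{-d}\tr(GG')$. We need $M\ge3$ traceless $k$-qubit observables $G_j$ such that $G_j^2=I$, $\langle G_i,G_j\rangle\le1/2$ for $i\ne j$, and $\ln M=\Omega(4^k+\ln\binom dk)$.

The Pauli operators of weight $k$ satisfy the conditions on the $G_j$ with $M=3^k\binom dk$. For a second family, we follow the packing method of \citet{HHJWY16}. Fix a nontrivial Pauli operator $P$ on $k$ qubits, and let $U$ be a Haar-random unitary on these qubits. The function $U\mapsto\langle UPU^\dagger,P\rangle$ has mean zero and is $2^{1-k/2}$-Lipschitz in the Hilbert--Schmidt norm. A $\lambda$-Lipschitz function on $U(m)$ exceeds its mean by $u$ with probability at most $e^{-cmu^2/\lambda^2}$, for an absolute constant $c>0$ \citep{MM13}. By a union bound, $\lfloor e^{c'4^k}\rfloor$ independent conjugates of $P$ satisfy the conditions with positive probability, for an absolute constant $c'>0$. We take the larger of the two families.

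Let $\epsilon^2=\min\{1,\ln M/(10T)\}$, and draw $J$ uniformly from $[M]$. Each sample has an independent uniform label $y$ and the state $2^{-d}(I+\epsilon yG_J)$. An observable $G$ with $\|G\|\le1$ then has error probability $(1-\epsilon\langle G,G_J\rangle)/2$. Given $J$, a labeled sample has relative entropy at most $\epsilon^2$ to the maximally mixed state. Hence the observable announced in any round has mutual information at most $T\epsilon^2\le(\ln M)/10$ with $J$.

In the norm given by $\langle\cdot,\cdot\rangle$, distinct $G_j$ are at distance at least $1$. If $\langle G,G_j\rangle\ge0.9$, then $G$ is within $\sqrt{0.2}<1/2$ of $G_j$, so this holds for at most one $j$. By Fano's inequality,
\[
\PP\big(\langle G,G_J\rangle\ge0.9\big)\le\frac1{10}+\frac{\ln2}{\ln3}<\frac34 .
\]
In each round, the learner's expected error therefore exceeds that of $G_J$ by at least $\epsilon/80$. The expected regret is at least $\epsilon T/80$, and some fixed sequence attains this value or more. \hfill$\square$

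\end{document}
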